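\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,bm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{notation}{Notation}[section]
\newtheorem{properties}{Properties}[section]
\newtheorem{question}{Question}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\relu}{{\rm ReLU}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Deep Neural Networks Beyond Finite Elements:\\ Super-Exponential Convergence for\\ Elliptic Problems on Polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}
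\maketitle

\begin{abstract}
Deep neural networks with ReLU and ReLU$^2$ activation functions are known to contain all Lagrange finite element functions. We show that, for classical singular boundary value problems, they converge at rates that neither finite elements nor ReLU networks can reach. For the Poisson equation on an arbitrary polygon, with mixed boundary conditions and finite element data of any order, networks with $N$ nonzero parameters attain the error $\exp(-bN^2/\log^2N)$ in $H^1$ and $L^\infty$ and satisfy the Dirichlet condition exactly. The same holds for interface problems with an arbitrary positive piecewise constant coefficient on a uniform mesh. The rate previously known for this architecture was $\exp(-bN^{1/3})$. On rational polygons we obtain the rate $\exp(-\exp(N^\beta))$ for conductor problems and, in the simply connected case, for the Green's function. For singular conductor problems this is optimal up to the value of $\beta>0$.
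\end{abstract}

\section{Introduction}
Much of the approximation theory of deep neural networks (DNNs) for partial differential equations comes from their relation to finite elements. ReLU DNNs represent linear finite element functions \cite{arora,hlxz,longo}. He and Xu \cite{hexu} proved that DNNs combining ReLU and ReLU$^2$ represent Lagrange elements of every order in every dimension. Opschoor and Schwab \cite{os} reduced the size of these networks to the order of the number of degrees of freedom, and representations with two hidden layers are studied in \cite{hjx}.

Such results transfer error estimates from finite elements to DNNs. For elliptic problems on polygons, the $hp$ method with $N$ degrees of freedom converges like $\exp(-bN^{1/3})$ \cite{guo}. This gives the rate $\exp(-bN^{1/5})$ for ReLU DNNs with $N$ nonzero parameters \cite{mops}, and $\exp(-bN^{1/3})$ when ReLU$^2$ is added \cite{os}. Methods designed for the Laplace equation are faster. Rational approximation achieves $\exp(-bN^{1/2})$ \cite{gopal}, and Volkov's block method converges exponentially \cite{volkov}.

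Faster than exponential convergence of networks is known for explicitly given targets. Rational networks achieve it for the standard activation functions \cite{bnt,tang}, and compositions of a suitable fixed function achieve it for polynomials \cite{huang}. Networks of fixed size can even be dense, but this requires activations that are not piecewise polynomial with finitely many pieces \cite{yar21}. For piecewise polynomial activations, the literature suggests two conclusions:
\begin{enumerate}
\item DNNs can match the best finite element approximation of a singular solution.
\item Exponential convergence is the most one can expect. For ReLU DNNs this follows by counting linear pieces, as in \cite{yar17}.
\end{enumerate}

The counting argument gives much less for the architecture of \cite{hexu}, in which the polynomial degree can double in each layer. This leads to the following question.
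\begin{question}\label{q}
Can DNNs with $\relu$ and $\relu^2$ activation functions converge faster than exponentially to the singular solution of an elliptic boundary value problem on a general polygon?
\end{question}

We consider the networks
\begin{equation}\label{eq:dnn}
\begin{cases}
u^0(\bm x)=\bm x,\\
[u^j(\bm x)]_i=\sigma_i^j\left([W^ju^{j-1}(\bm x)+b^j]_i\right),\quad j=1,\ldots,L,\\
\widetilde u(\bm x)=W^{L+1}u^L(\bm x)+b^{L+1},
\end{cases}
\end{equation}
where each $\sigma_i^j$ is either $\relu(t)=\max\{0,t\}$ or $\relu^2(t)=\max\{0,t\}^2$.
\begin{notation}
The depth of \eqref{eq:dnn} is $L$. Its size is the total number of inputs, neurons, outputs, and nonzero weights and biases. We write $\Sigma^{1,2}(N)$ for the set of networks of size at most $N$, and $\Sigma^1(N)$ for those among them that use only $\relu$.
\end{notation}

We answer Question~\ref{q} affirmatively. Theorem~\ref{thm:main} shows that
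\begin{equation}\label{eq:rate1}
\inf_{\widetilde u\in\Sigma^{1,2}(N)}\|u-\widetilde u\|_{H^1(\Omega)}\le\exp\left(-bN^2/\log^2N\right)
\end{equation}
for all large $N$, whenever $u$ solves a Poisson problem with piecewise polynomial data on a polygon. The polygon may have holes and arbitrary angles, and the boundary conditions may be mixed. The theorem also covers $-\nabla\cdot(a\nabla u)=f$ for any positive coefficient that is piecewise constant on a uniform mesh. For conductor problems on rational polygons, such as the Motz problem, the bound improves to
\begin{equation}\label{eq:rate2}
\exp\left(-\exp(N^\beta)\right),\qquad\beta>0.
\end{equation}
Both bounds also hold in $L^\infty$. In that norm, a corner singularity forces an error of at least $e^{-CN}$ for finite elements and for ReLU DNNs, and of at least $\exp(-e^{CN})$ for $\Sigma^{1,2}(N)$; see Theorem~\ref{thm:lower}.

To reach the accuracy $2^{-n}$ with about $\sqrt n$ parameters, a network cannot spend one weight on each expansion coefficient of $u$. Our networks generate these coefficients from a recurrence. The recurrence exists because a high complex derivative of $u$ annihilates the finite element data, and can then be continued by reflection over a compact Riemann surface. Differentiating until the boundary conditions become homogeneous goes back to Trefftz's work on torsion \cite{trefftz}, and closed formulas are known for checkerboards with few phases \cite{craster}. We also use known algorithms for linear recurrences \cite{chud,bgs}, for the logarithm \cite{brent}, and for theta functions \cite{labrande,elkies}. Our contribution is to show that they apply to these boundary value problems up to the singular points, and that they yield conforming networks with the rates \eqref{eq:rate1} and \eqref{eq:rate2}.

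Section~\ref{sec:pre} introduces the problem and some standard facts. Section~\ref{sec:germs} constructs small networks for two classes of holomorphic functions. Section~\ref{sec:local} expresses the solution through these classes, and Section~\ref{sec:dnn} proves the main theorem. Section~\ref{sec:app} treats Green's functions and lower bounds. Section~\ref{sec:end} discusses limitations and open questions.

\section{Preliminaries}\label{sec:pre}
We identify $\R^2$ with $\C$. We write $\log$ for $\log_2$ and $\ln$ for the natural logarithm. Constants $c,C>0$ may depend on the problem, but not on the accuracy or on the size of the network.

\paragraph{The boundary value problem.}
A polygon is a bounded connected Lipschitz domain whose boundary consists of finitely many segments. Let $\cT$ be a triangulation of a polygon $\Omega$, let $\Gamma_0$ be a nonempty union of closed boundary edges, and let $\Gamma_1=\partial\Omega\setminus\Gamma_0$. We consider the weak solution of
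\begin{equation}\label{eq:pde}
-\nabla\cdot(a\nabla u)=f\ \text{ in }\Omega,\qquad u=g_0\ \text{ on }\Gamma_0,\qquad a\,\partial_\nu u=g_1\ \text{ on }\Gamma_1.
\end{equation}
We always assume \emph{finite element data} of some order $k\ge1$. This means that $g_0$ is a Lagrange finite element function of order $k$ on $\cT$, and that $f$ and $g_1$ are polynomials of degree at most $k$ on each triangle and each edge, respectively.

\begin{definition}\label{def:fold}
The pair $(\Omega,a)$ is \emph{foldable} if there are a polygon $\Omega_0$ and isometries $R_1,\ldots,R_M$ of the plane with the following properties. The tiles $R_i\Omega_0$ are disjoint and their closures have union $\overline\Omega$. On each segment shared by the closures of tiles $i$ and $j$, we have $R_i^{-1}=R_j^{-1}$. The coefficient $a$ equals a constant $a_i>0$ on tile $i$.
\end{definition}

There are two main examples.
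\begin{itemize}
\item $\Omega$ is any polygon and $a$ is constant. Here $M=1$.
\item $\Omega$ is a polygon made of triangles of the uniform Freudenthal mesh of size $h$, and $a$ takes an arbitrary positive value on each of them. The tiles are cut out by the lines $x_1,x_2,x_1\pm x_2\in h\Z$, and the $R_i$ belong to the group generated by the reflections in these lines. This includes every coefficient that is constant on the squares of a uniform grid.
\end{itemize}
By Gr\"oger's theorem \cite{groger} for mixed problems with bounded, uniformly positive coefficients,
\begin{equation}\label{eq:groger}
u\in W^{1,p}(\Omega)\quad\text{for some }2<p<\infty.
\end{equation}
In particular, $u$ is H\"older continuous on $\overline\Omega$ with exponent $1-2/p$.

\begin{definition}
A polygon is \emph{rational} if the angle between any two of its sides lies in $\pi\mathbb Q$. We call \eqref{eq:pde} a \emph{conductor problem} if $a$ is constant, $f=0$, $g_1=0$, and $g_0$ is constant on each edge of $\Gamma_0$.
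\end{definition}

\paragraph{Operations on networks.}
We use the following facts without further comment.
\begin{properties}
\leavevmode
\begin{enumerate}
\item The identity and the product of two numbers are networks of bounded size. Every continuous piecewise linear function with finitely many pieces is a network \cite{arora}. Every Lagrange finite element function agrees on $\overline\Omega$ with a network \cite{hexu}.
\item A composition of any number of networks has size at most four times the sum of their sizes. Each interface adds one layer.
\item A bounded number of networks with boundedly many outputs can be run in parallel. The resulting size is at most a constant times the sum of their sizes.
\end{enumerate}
\end{properties}
For the last two statements, insert the identity $t=\relu(t)-\relu(-t)$ at each interface, and use it to pad the shorter networks.

A \emph{polynomial network} is a composition of maps between complex coordinate spaces whose components are polynomials of degree at most two. Its depth is the number of maps. Its size is the total number of their variables, components and monomials. After separating real and imaginary parts, it is a network \eqref{eq:dnn} of comparable size and depth.

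\paragraph{D-finite series and Riemann surfaces.}
A power series $h=\sum c_j\tau^j$ is \emph{D-finite} if its derivatives span a finite-dimensional space over $\C(\tau)$. Equivalently, there are $r\ge1$ and polynomials $P_0,\ldots,P_r$, with $P_r\ne0$, such that
\begin{equation}\label{eq:rec}
P_r(j)c_{j+r}+\cdots+P_0(j)c_j=0\qquad\text{for all }j\ge0.
\end{equation}
D-finite series are closed under sums, products, termwise products, and changes of finitely many coefficients \cite{stanley}.

Let $\cD$ be the set of finite sums of functions $\tau^\lambda(\ln\tau)^jh(\tau)$, where $\lambda\in\R$, $j\ge0$ is an integer, and $h$ is a convergent D-finite series. Then $\cD$ is an algebra that is closed under antiderivatives. Indeed, termwise integration multiplies the coefficient $c_i$ by constant multiples of negative powers of $\lambda+i+1$, except for at most one $i$.

A compact Riemann surface $X$ carries a nonconstant meromorphic function $t$, and its field $\mathcal M(X)$ of meromorphic functions is a finite extension of $\C(t)$ \cite{forster}. At each point $v\in X$ there is a local coordinate $\tau$ in which $t=t(v)+\tau^e$ or $t=\tau^{-e}$ for some integer $e\ge1$. We call $\tau$ an \emph{algebraic coordinate}. The field $\mathcal M(X)(\tau)$ is finite over $\C(\tau)$, so every meromorphic function on $X$ is an algebraic function of $\tau$.

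\section{Holomorphic functions with small networks}\label{sec:germs}
In this section we construct the building blocks of our networks. They involve only polynomial operations.

\begin{definition}\label{def:AB}
A family of networks indexed by $n\ge2$ has \emph{$\cA$-cost} if, for some $C$, its size is at most $C\sqrt n\log n$ and its depth is at most $C\log^Cn$. It has \emph{$\cB$-cost} if its size is at most $C\log^Cn$.

Let $\cG$ stand for $\cA$ or $\cB$. A holomorphic germ $h$ in one or several variables belongs to the class $\cG$ if there are polynomial networks $h_n$ of $\cG$-cost with $|h-h_n|\le2^{-n}$ on a fixed complex neighborhood of its base point.
\end{definition}
Clearly $\cB\subset\cA$. Replacing $n$ by a constant multiple of $n$ does not change either type of cost.

\begin{theorem}\label{thm:germs}
\leavevmode
\begin{enumerate}
\item[(a)] Every convergent D-finite series belongs to $\cA$.
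\item[(b)] Let $\omega$ be a holomorphic $1$-form on a compact Riemann surface. Every local primitive of $\omega$, as a function of an algebraic coordinate, belongs to $\cB$.
\end{enumerate}
\end{theorem}

We first record the operations that preserve the two classes.

\begin{lemma}\label{lem:closure}
The class $\cG$ contains all holomorphic germs of rational functions, and all holomorphic germs of algebraic functions of one variable. It is closed under composition, partial differentiation, and inversion of locally biholomorphic maps. If $h\in\cG$ is a germ of one variable with $h(0)=0$, then $h(\tau)/\tau\in\cG$.
\end{lemma}
\begin{proof}
For a composition, shrink the neighborhood of the inner map until its image lies well inside a ball on which the outer map is Lipschitz and is approximated. Then compose the approximants of index $n+C$. This also gives sums and products. The identity
\[
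\prod_{i<J}(1+t^{2^i})=\frac{1-t^{2^J}}{1-t}
\]
shows that $1/(1-t)\in\cB$, and rational germs follow.

For a derivative, carry $\partial y$ along with each intermediate value $y$ of the network, using the product rule. This multiplies the size by a constant, and Cauchy's estimate bounds the error. For division by $\tau$, carry $\widehat y=(y(\tau)-y(0))/\tau$ instead, using $\widehat{y_1y_2}=\widehat y_1y_2+y_1(0)\widehat y_2$. The maximum principle bounds the error.

For inversion, assume that $h(0)=0$ and that $Dh(0)$ is invertible. The Newton map
\[
\mathcal N(w,y)=y-Dh(y)^{-1}(h(y)-w)
\]
belongs to $\cG$ by the preceding steps. For a large constant $K$, all small $w$, and $|y-h^{-1}(w)|\le1/K$, its approximants are valid and
\[
|\mathcal N(w,y)-h^{-1}(w)|\le K|y-h^{-1}(w)|^2.
\]
Put $\varepsilon_j=2^{-2^j}/(2K)$, so that $K\varepsilon_j^2=\varepsilon_{j+1}/2$. Start from $y_0=0$, and compute $y_{j+1}$ from $y_j$ with an approximant of $\mathcal N$ of accuracy $\varepsilon_{j+1}/2$. By induction, $|y_j-h^{-1}(w)|\le\varepsilon_j$ on a fixed neighborhood of $w=0$. Hence $J=\lceil\log n\rceil$ steps suffice. For $\cG=\cA$ the total size is at most $C\sum_{j\le J}j2^{j/2}\le C\sqrt n\log n$. The depth is polylogarithmic, and so is the size for $\cG=\cB$.

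Finally, let $P(\tau,h(\tau))=0$ with $P$ irreducible. Let $e$ be the order of vanishing of $\partial_2P(\tau,h(\tau))$ at $0$, and write $h=h_0+\tau^{e+1}y(\tau)$ with a polynomial $h_0$. Taylor expansion of $P$ about $h(\tau)$ gives
\[
\widetilde P(\tau,Y):=\tau^{-2e-1}P(\tau,h_0+\tau^{e+1}Y)=(\kappa+O(\tau))(Y-y(\tau)),\qquad\kappa\ne0.
\]
Thus $\widetilde P$ is a polynomial and the map $(\tau,Y)\mapsto(\tau,\widetilde P)$ is invertible near $(0,y(0))$. Its inverse sends $(\tau,0)$ to $(\tau,y(\tau))$, so $h\in\cG$.
\end{proof}

\paragraph{Taylor polynomials of D-finite series.}
The next lemma is a network version of the algorithm of Chudnovsky and Chudnovsky \cite{chud}, with the interpolation step of Bostan, Gaudry and Schost \cite{bgs}.

\begin{lemma}\label{lem:taylor}
Let $\sum c_jz^j$ be D-finite. There is $j_0$ such that, for every power of two $s\ge2$, the polynomial $\sum_{j<j_0+s^2}c_jz^j$ is a polynomial network of size $O(s\log s)$ and depth $O(\log^2s)$.
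\end{lemma}
\begin{proof}
Choose $j_0$ so that $P_r(j)\ne0$ in \eqref{eq:rec} for $j\ge j_0$. The vectors
\[
X_j=\Big(c_jz^j,\ldots,c_{j+r-1}z^j,\ \sum_{i<j}c_iz^i\Big)^{\!\top}
\]
satisfy $P_r(j)X_{j+1}=A(j)X_j$. The entries of the matrix $A(j)$ are affine in $z$ and are polynomials in $j$, of degree at most some $e\ge1$. Define
\[
B_s(y)=A(j_0+sy+s-1)\cdots A(j_0+sy+1)A(j_0+sy).
\]
This matrix has degree at most $D=es$ in $y$, and
\begin{equation}\label{eq:double}
B_{2s}(y)=B_s(2y+1)B_s(2y).
\end{equation}
The network computes the list $B_s(0),\ldots,B_s(es)$ successively for $s=1,2,4,\ldots$. The first list has bounded cost. For integers $y>D$, Lagrange interpolation gives
\[
B_s(y)=\frac{y!}{(y-D-1)!}\sum_{i=0}^{D}\frac1{y-i}\cdot\frac{(-1)^{D-i}}{i!\,(D-i)!}\,B_s(i).
\]
So the values for $D<y\le4D+1$ result from applying a Toeplitz matrix and two diagonal matrices, none of which depends on $z$. By the fast Fourier transform, this linear map is a product of $O(\log2s)$ matrices with $O(s)$ rows, columns and nonzero entries. One more layer applies \eqref{eq:double} for $0\le y\le2D$ and produces the next list. This stage has size $O(s\log2s)$ and depth $O(\log2s)$. Summing over the stages gives the stated bounds.

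Finally,
\[
X_{j_0+s^2}=\Big(\prod_{j=j_0}^{j_0+s^2-1}P_r(j)\Big)^{-1}B_s(s-1)\cdots B_s(0)X_{j_0}.
\]
The first factor is a constant, and $X_{j_0}$ is a fixed polynomial in $z$. A binary tree of size $O(s)$ evaluates the product.
\end{proof}

\begin{remark}
Every polynomial of degree $n$ can be evaluated with $O(\sqrt n)$ multiplications of nonconstant quantities \cite{ps}. That scheme still uses about $n$ weights. Lemma~\ref{lem:taylor} bounds the number of weights as well.
\end{remark}

\paragraph{The logarithm and theta functions.}
For the class $\cB$ we use identities that double the accuracy in each step. The first lemma adapts the arithmetic-geometric mean algorithm \cite{brent,borwein}.

\begin{lemma}\label{lem:exp}
All germs of $\exp$ and $\ln$ belong to $\cB$.
\end{lemma}
\begin{proof}
We first claim that a holomorphic germ $F$ at $0$ belongs to $\cB$ if
\begin{equation}\label{eq:mahler}
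F(t)=\Psi(t,F(\phi(t))),\qquad\Psi,\phi\in\cB,\qquad\phi(t)=O(t^2).
\end{equation}
For small $t$, the iterates $t_0=t$, $t_{j+1}=\phi(t_j)$ satisfy $|t_j|\le\min\{|t|,2^{-2^j}\}$. Compute $t_1,\ldots,t_J$, replace $F(t_J)$ by $F(0)$, and apply \eqref{eq:mahler} $J$ times. Use approximants of $\phi$ and $\Psi$ of accuracy $2^{-2^J}$. Each of the $2J$ steps has a bounded Lipschitz constant, so all errors are at most $C^J2^{-2^J}$. For large $J$, the arguments therefore remain where the approximants are valid. Taking $J=\log n+O(1)$ proves the claim.

Now let $F(t)={}_2F_1(\frac12,\frac12;1;t)$, and let $q(t)=\exp(-\pi F(1-t)/F(t))$ for $0<t<1$. It is classical \cite[Chapters 1 and 2]{borwein} that $q(t)=tH(t)/16$, with $H$ holomorphic at $0$ and $H(0)=1$. Put $\kappa=\sqrt{1-t}$ and $\phi(t)=(1-\kappa)^2/(1+\kappa)^2$. Landen's transformation gives $q(\phi(t))=q(t)^2$ and
\[
F(t)=\frac2{1+\kappa}F(\phi(t)),\qquad H(t)=\frac4{(1+\kappa)^2}\sqrt{H(\phi(t))}.
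\]
By the claim, $F$ and $q$ belong to $\cB$ near $0$. The iterates of $\phi$ tend to $0$ on $(0,1)$, so $F$ belongs to $\cB$ at every point of $(0,1)$. For small $x>0$,
\[
\ln x=-\pi F(1-q^{-1}(x))/F(q^{-1}(x)).
\]
Hence one germ of $\ln$ belongs to $\cB$. Scaling gives the others, and inversion gives $\exp$.
\end{proof}

Let $Z$ be a symmetric complex $g\times g$ matrix with positive definite imaginary part. For $\epsilon\in\{0,1\}^g$ and $z\in\C^g$, define
\[
\vartheta_\epsilon(z,Z)=\sum_{l\in\Z^g+\epsilon/2}\exp\left(\pi i\,l^\top Zl+2\pi i\,l^\top z\right).
\]
As in \cite{labrande,elkies}, we evaluate these functions by a duplication formula.

\begin{lemma}\label{lem:theta}
All germs of $\vartheta_0(\cdot,Z)$ belong to $\cB$.
\end{lemma}
\begin{proof}
Multiply two series and pass from their indices $l,l'$ to $(l\pm l')/2$. This gives
\begin{equation}\label{eq:dup}
\vartheta_\epsilon(x,Z)\vartheta_\epsilon(y,Z)=\sum_{\epsilon'\in\{0,1\}^g}\vartheta_{\epsilon+\epsilon'}(x+y,2Z)\,\vartheta_{\epsilon'}(x-y,2Z),
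\end{equation}
where subscripts are added modulo $2$. The functions $\vartheta_\epsilon$ are $2\Z^g$-periodic. Fix a large integer $R$ and consider the finite group $W=R^{-1}\Z^g/2\Z^g$. The mean of $e^{-\pi i\epsilon^\top y}\vartheta_\epsilon(y,2^jZ)$ over $y\in W$ is
\[
\sum_{l\in\epsilon/2+R\Z^g}\exp(\pi i\,2^jl^\top Zl).
\]
If $R$ is large enough, the moduli of the terms with $l\ne\epsilon/2$ add up to at most half the modulus of the term $l=\epsilon/2$, for all $j\ge0$. So for each $\epsilon$ and $j$ there is $y\in W$ with $|\vartheta_\epsilon(y,2^jZ)|\ge e^{-C2^j}$.

Let $\Theta_j(z)$ be the vector of all values $\vartheta_\epsilon(z+w,2^jZ)$ with $\epsilon\in\{0,1\}^g$ and $w\in W$. Apply \eqref{eq:dup} with $x=z+w$ and the points $y$ just chosen. It expresses $\Theta_j$ as a quadratic polynomial in $\Theta_{j+1}$, with constant coefficients of modulus at most $e^{C2^j}$. For $z$ in a bounded set, the vectors $\Theta_j$ are bounded uniformly in $j$. An error $\eta$ in $\Theta_J$ therefore causes errors of at most $e^{C2^J}\eta$ in $\Theta_{J-1},\ldots,\Theta_0$, provided this quantity is at most $1$.

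Take $J=\lceil\log n\rceil$. Truncating the series for $\Theta_J$ to $|l|\le l_0$ gives an error of at most $\exp(-cl_0^22^J)$, which is small enough for a large constant $l_0$. The truncated series are combinations, with bounded coefficients, of boundedly many exponentials. We approximate these to accuracy $2^{-Cn}$ by Lemma~\ref{lem:exp}. The $J$ quadratic maps add $O(\log n)$ to the size.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:germs}]
On a small disc, the polynomial in Lemma~\ref{lem:taylor} has error at most $C2^{-s^2}$. Taking $s$ of order $\sqrt n$ proves (a).

For (b), let $g\ge1$ be the genus. Choose a normalized basis $\omega_1,\ldots,\omega_g$ of holomorphic $1$-forms, with period lattice $\Z^g+Z\Z^g$. Let $I(\tau)\in\C^g$ be the vector of their primitives with $I(0)=0$. By Lefschetz's theorem \cite[Chapter II, \S1]{mumford}, the theta functions of order three,
\[
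e^{6\pi i\,\xi^\top z}\,\vartheta_0(3z+3Z\xi,3Z),\qquad\xi\in\{0,\tfrac13,\tfrac23\}^g,
\]
embed $\C^g/(\Z^g+Z\Z^g)$ into projective space. Hence $g$ of their quotients form a periodic meromorphic map $\Phi$ that is biholomorphic near $0$. By the preceding lemmas, $\Phi$ and its local inverse belong to $\cB$. By periodicity, the components of $\Phi\circ I$ extend to meromorphic functions on the surface. They are therefore algebraic in $\tau$ and belong to $\cB$. Thus $I=\Phi^{-1}\circ(\Phi\circ I)\in\cB$.
\end{proof}

\section{A local formula for solutions with finite element data}\label{sec:local}
Solutions of \eqref{eq:pde} have well-known expansions in powers and logarithms near a corner. In this section we show that the entire expansion can be written with finitely many germs from the classes above.

\begin{definition}\label{def:exp}
A continuous function $u$ on $\overline\Omega$ has \emph{$\cG$-expansions} if every $v\in\overline\Omega$ has a neighborhood in $\overline\Omega$ that is a finite union of closed convex circular sectors with apex $v$, on each of which, apart from the apex,
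\begin{equation}\label{eq:exp}
u=P+\Re\sum_{i=1}^I\zeta^{\lambda_i}(\ln\zeta)^{j_i}h_i(\zeta^\mu).
\end{equation}
Here $\zeta:\R^2\to\C$ is an isometry with $\zeta(v)=0$, $P$ is a real polynomial, $\mu>0$, $\lambda_i\in\R$, $j_i\ge0$ are integers, and $h_i\in\cG$ are germs at $0$. All of these may depend on the sector.
\end{definition}

\begin{theorem}\label{thm:local}
\leavevmode
\begin{enumerate}
\item[(a)] If $(\Omega,a)$ is foldable, the solution of \eqref{eq:pde} has $\cA$-expansions.
\item[(b)] The solution of a conductor problem on a rational polygon has $\cB$-expansions.
\item[(c)] Let $\varphi$ map a simply connected polygon conformally onto the unit disc. Then $\Re\varphi$ and $\Im\varphi$ have $\cA$-expansions. They have $\cB$-expansions if the polygon is rational.
\end{enumerate}
\end{theorem}

\paragraph{Folding and reflection.}
With the notation of Definition~\ref{def:fold}, put
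\[
\bm u=(u_1,\ldots,u_M):\Omega_0\to\R^M,\qquad u_i=\sqrt{a_i}\;u\circ R_i.
\]
Overlay the meshes pulled back from all tiles, and triangulate the result. We obtain a triangulation $\cT_0$ of $\Omega_0$ on whose triangles $\Delta\bm u$ is polynomial. We choose it so that, for each boundary edge $e$ and each $i$, the segment $R_ie$ either lies in one boundary edge of $\cT$ or is shared with exactly one other tile.

Let $X$ be the double of $\Omega_0$, that is, two copies of $\overline\Omega_0$ glued along the boundary. It is a compact Riemann surface, with coordinate $z$ on the first copy and $\bar z$ on the second. At a boundary point $v$ with interior angle $\alpha_v$, a coordinate is given by $(e^{-i\theta}(z-v))^{\pi/\alpha_v}$ on the first copy and by its conjugate on the second. Here $\theta$ is the direction of the side from which the angle is measured.

We call a multivalued holomorphic vector function $\Phi$ on the complement of a finite subset of $X$ \emph{unitary} if two conditions hold. Continuation along any loop multiplies $\Phi$ by a constant unitary matrix, and $|\Phi|$ grows at most like a power of the local coordinate at each puncture.

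\begin{lemma}\label{lem:reflect}
Let $m=k+3$ and $\partial_z=\frac12(\partial_{x_1}-i\partial_{x_2})$. The function $\bm Q=2\partial_z^m\bm u$, defined inside the triangles of $\cT_0$, extends to a unitary function on $X$. So does $dz/dt$, for every nonconstant $t\in\mathcal M(X)$.
\end{lemma}
\begin{proof}
Let $e$ be an edge of a triangle $T\in\cT_0$, and let $y$ be the signed distance from its line. Write $\mathbb P_k$ for the polynomials of degree at most $k$. The map $\Delta:y^2\mathbb P_k\to\mathbb P_k$ is injective, since a harmonic function with zero Cauchy data vanishes. Hence it is bijective.

Suppose that $e$ is shared by $T$ and another triangle $T'$. Choose a polynomial with the same Laplacian as $\bm u$ on $T$, and correct it on $T'$ by an element of $(y^2\mathbb P_k)^M$. This gives a $C^1$ piecewise polynomial $\bm P_e$ of degree at most $k+2$ such that $\bm w=\bm u-\bm P_e$ is harmonic in the interior $D_e$ of $T\cup T'$. Thus $\bm Q=2\partial_z^m\bm w$ is holomorphic across $e$.

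Suppose next that $e$ is a boundary edge. If $R_ie\subset\partial\Omega$, then $u_i$ satisfies a Dirichlet or Neumann condition on $e$ with polynomial data. Otherwise $R_i=R_j$ on $e$ for exactly one $j\ne i$. Continuity of $u$ and of its flux then give, in the weak sense,
\[
\sqrt{a_j}\,u_i-\sqrt{a_i}\,u_j=0,\qquad\partial_\nu\left(\sqrt{a_i}\,u_i+\sqrt{a_j}\,u_j\right)=0\qquad\text{on }e.
\]
The two coefficient vectors are orthogonal. So, in a suitable orthonormal basis of $\R^M$, each component of $\bm u$ satisfies either a Dirichlet or a Neumann condition on $e$.

By the bijection above, there is a polynomial $\bm P_e$ of degree at most $k+2$ such that $\bm w=\bm u-\bm P_e$ is harmonic in $T$ and satisfies the homogeneous conditions. Let $z^*=e^{2i\theta}\bar z+z_e$ be the reflection in the line of $e$. Odd and even reflection of the components give an orthogonal matrix $S_e$ such that $\bm w(z)=S_e\bm w(z^*)$ extends $\bm w$ harmonically to the interior $D_e$ of $T\cup T^*$. Differentiation yields
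\begin{equation}\label{eq:reflect}
\bm Q(z)=e^{-2im\theta}S_e\,\overline{\bm Q(z^*)}.
\end{equation}
Away from the vertices, $\bm Q$ is holomorphic on the first copy of $\Omega_0$ and $\overline{\bm Q}$ is holomorphic on the second. By \eqref{eq:reflect}, each continues across any boundary edge to a unitary matrix times the other.

Let $d(z)$ be the distance from $z\in T$ to the vertices of $\cT_0$. If $e$ is the edge of $T$ nearest to $z$, then $D_e$ contains the disc of radius $c\,d(z)$ about $z$. Since $\bm w$ is bounded by \eqref{eq:groger}, interior estimates give $|\bm Q|\le Cd^{-m}$. Hence $\bm Q$ is unitary.

Finally, $dz$ continues across $e$ to $e^{2i\theta}d\bar z$. Near each point of $X$, every branch of $z$ is an affine function of a positive power of a local coordinate. Hence $dz/dt$ is unitary, with punctures at the vertices and at the poles and critical points of $t$.
\end{proof}

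The next lemma is the classical argument of Riemann and Fuchs that recovers a differential equation from monodromy.

\begin{lemma}\label{lem:fuchs}
Let $\Phi$ be unitary, and let $\tau$ be an algebraic coordinate at any point of $X$. The span of the components of $\Phi$ has a basis of functions $\tau^\lambda h(\tau)$, where $\lambda\in\R$ and $h$ is a convergent D-finite series.
\end{lemma}
\begin{proof}
The span $V$ is invariant under continuation along loops. A small loop around $\tau=0$ acts on $\Phi$ by a unitary matrix. Hence it acts diagonalizably on $V$, with eigenvalues of modulus one. An eigenfunction has the form $\tau^\lambda h(\tau)$, with $\lambda$ real and $h$ single-valued on a punctured disc. By the growth condition, $h$ has at most a pole at $0$. After changing $\lambda$ by an integer, $h$ is holomorphic.

Let $y_1,\ldots,y_r$ be a basis of $V$, and let ${\rm Wr}$ be the Wronskian with respect to $d/dt$. Every $y\in V$ solves the monic linear equation
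\[
{\rm Wr}(y_1,\ldots,y_r,y)/{\rm Wr}(y_1,\ldots,y_r)=0.
\]
Its coefficients do not depend on the basis, so they are single-valued. Computing them in a local basis of eigenfunctions shows that they are meromorphic at every point of $X$. The derivatives of $y$ therefore span a finite-dimensional space over $\mathcal M(X)(\tau)$, and hence over $\C(\tau)$. The same then holds for $h=\tau^{-\lambda}y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
(a) Fix a component $u_i$, a triangle $T\in\cT_0$, a point $v\in T$, and a small convex sector in $T$ with apex $v$. On $T$ we have $u_i=P+\Re F$, where $P$ is a polynomial of degree at most $k+2$ and $F$ is holomorphic inside $T$. The derivative $F^{(m)}$ is a component of $\bm Q$. In particular, $F$ extends across the open edges of $T$.

Let $\tau$ be an algebraic coordinate of $X$ at $v$, and fix a branch of $\ln\tau$ on the sector. By the definition of $X$,
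\begin{equation}\label{eq:ztau}
\zeta:=z-v=\tau^{1/\mu}E(\tau),\qquad E\text{ holomorphic},\quad E(0)\ne0.
\end{equation}
Here $\mu=\pi/\alpha_v$ on the boundary and $\mu=1$ in the interior. Write $E=\sum e_j\tau^j$. Lemmas~\ref{lem:reflect} and \ref{lem:fuchs}, applied to the scalar function $dz/dt$, show that
\[
\tau^{1-1/\mu}\,\frac{dz}{d\tau}=\sum_j(j+1/\mu)\,e_j\tau^j
\]
is D-finite. Hence $E$ is D-finite and $dz/d\tau\in\cD$. The same lemmas give $F^{(m)}\in\cD$. Applying
\[
F^{(j-1)}=\int F^{(j)}\,\frac{dz}{d\tau}\,d\tau
\]
for $j=m,\ldots,1$, we obtain $F\in\cD$. By Theorem~\ref{thm:germs}(a), we have shown, with $\cG=\cA$, that
\begin{equation}\label{eq:Ftau}
E\in\cG,\qquad F=\sum_l\tau^{\lambda_l}(\ln\tau)^{j_l}h_l(\tau),\qquad h_l\in\cG.
\end{equation}

It remains to eliminate $\tau$. For suitable branches, \eqref{eq:ztau} gives $\zeta^\mu=\tau\exp(\mu\ln E(\tau))$. The right side is an invertible germ in $\cG$ by Lemmas~\ref{lem:closure} and \ref{lem:exp}. Let $\kappa\in\cG$ be its inverse. Then
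\begin{equation}\label{eq:subst}
\tau=\kappa(\zeta^\mu),\qquad\ln\tau=\mu\ln\zeta-\mu\ln E(\kappa(\zeta^\mu)).
\end{equation}
Substituting in \eqref{eq:Ftau} and using the same two lemmas gives \eqref{eq:exp} for $u_i$. The triangles $R_iT$ cover $\overline\Omega$, so $u$ has $\cA$-expansions.

(b) We use the unfolding of rational polygons, as in \cite{zk}. Take $M=1$, and rotate $\Omega$ so that all its sides have directions in $\pi\mathbb Q$. For a conductor problem, the polynomials $\bm P_e$ in Lemma~\ref{lem:reflect} can be taken constant. Its proof therefore applies with $m=1$, $Q=2\partial_zu$ and $S_e=\pm1$.

Continuation now multiplies $Q$ and $dz$ by elements of a finite group of roots of unity. So there is a finite covering $Y\to X$, branched only over vertices, on which $dz$ and $Q\,dz$ are single-valued. These forms are square integrable, because $\Omega$ has finite area and $|Q|=|\nabla u|\in L^2(\Omega)$. They therefore extend holomorphically to the compact surface $Y$.

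Lift the sector to $Y$, and let $\tau$ be an algebraic coordinate at the lifted apex. On the sector, $u=\Re F$ with $dF=Q\,dz$. By Theorem~\ref{thm:germs}(b), both $F$ and $z-v$ belong to $\cB$ as functions of $\tau$. Thus \eqref{eq:ztau} holds with a positive integer $1/\mu$, and $E\in\cB$ by Lemma~\ref{lem:closure}. This is \eqref{eq:Ftau} with $\cG=\cB$, and \eqref{eq:subst} completes the proof.

(c) The map $\varphi$ is continuous on $\overline\Omega$ and has modulus one on the boundary. It extends meromorphically to the double of $\Omega$, with values $1/\overline\varphi$ on the second copy. Hence it is an algebraic function of $\tau$, both on $X$ and on $Y$, and belongs to $\cB$. Now use \eqref{eq:subst} on $X$ in the general case, and on $Y$ in the rational case.
\end{proof}

\section{Approximation of solutions by DNNs with ReLU and ReLU$^2$ activation functions}\label{sec:dnn}
We can now state the main theorem.

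\begin{theorem}\label{thm:main}
Let $(\Omega,a)$ be foldable, and let $u$ solve \eqref{eq:pde} with finite element data of any order. There are $b,C>0$ such that, for every sufficiently large $N$, some $\widetilde u\in\Sigma^{1,2}(N)$ of depth at most $\log^CN$ satisfies $\widetilde u=g_0$ on $\Gamma_0$ and
\[
\|u-\widetilde u\|_{H^1(\Omega)}+\|u-\widetilde u\|_{L^\infty(\Omega)}\le\exp\left(-bN^2/\log^2N\right).
\]
For a conductor problem on a rational polygon, there is $\beta>0$ such that, for every sufficiently large $N$, some $\widetilde u\in\Sigma^{1,2}(N)$ satisfies $\widetilde u=g_0$ on $\Gamma_0$ and
\[
\|u-\widetilde u\|_{H^1(\Omega)}+\|u-\widetilde u\|_{L^\infty(\Omega)}\le\exp\left(-\exp(N^\beta)\right).
\]
\end{theorem}

\paragraph{Approximation near a singular point.}
A geometric mesh needs about $n$ layers to come within $2^{-n}$ of a corner, which we cannot afford. We use ReLU to perform a continuous binary search over these layers.

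\begin{lemma}\label{lem:log}
There are $\alpha\in(0,\pi/4]$ and networks $\Lambda_n$ of $\cB$-cost such that
\[
\|\Lambda_n-\ln\|_{W^{1,\infty}(S_n)}\le2^{-n},\qquad S_n=\{\zeta:|\arg\zeta|\le\alpha,\ 2^{-n}\le\Re\zeta\le1\}.
\]
\end{lemma}
\begin{proof}
Fix $\varrho>1$ close to $1$. Let $J\ge1$ be minimal with $\varrho^{2^J}\ge2^n$, and put $D=2^J=O(n)$ and $A_j=\varrho^{2^{j-1}}$. Let $\rho_j$ be the continuous function that equals $A_j^{1/D}$ to the left of $1/(\varrho A_j)$, equals $1$ to the right of $1/A_j$, and is affine in between. Starting from $x_J=\zeta$ and $y_J=1$, compute
\[
x_{j-1}=x_j\,\rho_j(\Re x_j)^D,\qquad y_{j-1}=y_j\,\rho_j(\Re x_j),\qquad j=J,\ldots,1.
\]
By repeated squaring, this is a network of size $O(J^2)$.

We claim that $\varrho^{-2^j-1}\le\Re x_j\le1$ for $\zeta\in S_n$. This holds for $j=J$. If $\Re x_j\le1/(\varrho A_j)$, then $x_{j-1}=A_jx_j$, which satisfies the claim. Otherwise $\Re x_{j-1}\ge\Re x_j>\varrho^{-2^{j-1}-1}$. In this case $\Re x_{j-1}\le1$ as well, because the multiplier is at most $A_j$ and equals $1$ when $\Re x_j\ge1/A_j$. This proves the claim. Consequently,
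\[
\varrho^{-2}\le\Re x_0\le1,\qquad|\arg x_0|\le\alpha,\qquad1\le y_0\le\varrho.
\]
Since $x_0=\zeta y_0^D$, we have the exact identity
\begin{equation}\label{eq:logid}
\ln\zeta=\ln x_0-D\ln y_0.
\end{equation}

Step $j$ has Lipschitz constant at most $CDA_j^2$. Hence $x_0$ and $y_0$ have Lipschitz constants at most $(CD)^J\varrho^{2D}=2^{O(n)}$ on $S_n$. Choose $\varrho-1$ and $\alpha$ so small that $x_0$ and $y_0$ lie well inside the disc about $1$ on which Lemma~\ref{lem:exp} approximates $\ln$. On the right side of \eqref{eq:logid}, replace $\ln$ by its approximant of index $C'n$. Cauchy's estimate controls the derivative of the error. For a large constant $C'$, the chain rule gives the result.
\end{proof}

\begin{lemma}\label{lem:patch}
Let $u$ have $\cG$-expansions. Then $\overline\Omega$ is a finite union of closed, possibly overlapping triangles $K_i$, each with a distinguished vertex $v_i$, with the following properties. For some $\kappa\ge1$, we have $|\nabla u|\le C|z-v_i|^{-\kappa}$ on $K_i$. Moreover, there are networks $u_{i,n}$ of $\cG$-cost such that
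\[
\|u-u_{i,n}\|_{W^{1,\infty}(K_i\setminus B(v_i,2^{-n}))}\le2^{-n}.
\]
\end{lemma}
\begin{proof}
Subdivide the sectors of Definition~\ref{def:exp} and rotate $\zeta$, so that each sector lies in $\{|\arg\zeta|\le\alpha\}$. This preserves the form of \eqref{eq:exp}, which reads
\[
u=P+\Re H(\ln\zeta),\qquad H(\ell)=\sum_le^{\lambda_l\ell}\ell^{j_l}h_l(e^{\mu\ell}).
\]
Truncate each sector to a triangle in $\{|\zeta|\le r\}$. Choose $r<1$ so small that the disc of radius $(e^2r)^\mu$ lies well inside the neighborhoods on which the $h_l$ are approximated. By compactness, the triangles at finitely many points cover $\overline\Omega$. The gradient bound follows by differentiating the formula.

Let $V_n$ be the $2$-neighborhood of the rectangle $-n\le\Re\ell\le\ln r$, $|\Im\ell|\le\alpha$. On $V_n$, write $e^{\lambda\ell}=(e^{\lambda\ell/D})^D$, where $D=O(n)$ is a power of two so large that $\lambda\ell/D$ stays in the neighborhood of $0$ from Lemma~\ref{lem:exp}. Replace $\exp$ and the $h_l$ by their approximants of index $C'n$. All intermediate values and all error amplification factors are at most $2^{Cn}$, with $C$ independent of $C'$. We obtain a polynomial network $\widetilde H$ of $\cG$-cost with $|H-\widetilde H|\le2^{(C-C')n}$ on $V_n$.

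On the $1$-neighborhood of the rectangle, Cauchy's estimate gives the same bound for $H'-\widetilde H'$. It also gives $|H'|+|H''|\le2^{Cn}$. Since $|\nabla\ln\zeta|\le C2^n$ for $|\zeta|\ge2^{-n}$, the network $P+\Re\widetilde H(\Lambda_{C'n}(\zeta))$ has the required accuracy when $C'$ is large.
\end{proof}

\paragraph{Assembly of a conforming network.}
The local networks need not agree on their overlaps, and we have no control over them outside their triangles. We join them by projections and a steep partition of unity.

\begin{lemma}\label{lem:glue}
Let $u\in W^{1,p}(\Omega)$, $2<p<\infty$, have $\cG$-expansions. Suppose that $u$ agrees with a fixed network $g_0$ on a finite, possibly empty, union $\Gamma_0$ of closed boundary segments. Then there are networks $\widetilde u_n$ of $\cG$-cost with $\widetilde u_n=g_0$ on $\Gamma_0$ and
\[
\|u-\widetilde u_n\|_{H^1(\Omega)}+\|u-\widetilde u_n\|_{L^\infty(\Omega)}\le C2^{-\gamma n},\qquad\gamma=1-2/p.
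\]
\end{lemma}
\begin{proof}
Let $K_i$, $v_i$ and $\kappa$ be as in Lemma~\ref{lem:patch}. Put $\delta=2^{-n}$ and $\eta=\delta^{2\kappa+2}$. By adding fixed piecewise linear bumps to $g_0$, we obtain a network $g_*$ that equals $u$ on $\Gamma_0$ and at all points $v_i$. Define
\[
\chi(z)=\min\Big\{1,\ \relu\Big(\delta^{-1}\min_i|z-v_i|_\infty-1\Big)\Big\},\qquad w=\chi\,(u-g_*).
\]
The function $1-\chi$ is supported in boundedly many squares of side $4\delta$. On these squares, $|u-g_*|\le C\delta^\gamma$ by H\"older continuity, and $\|\nabla(u-g_*)\|_{L^2}\le C\delta^\gamma$ by H\"older's inequality. Hence
\begin{equation}\label{eq:cut}
\|u-g_*-w\|_{H^1(\Omega)}+\|u-g_*-w\|_{L^\infty(\Omega)}\le C\delta^\gamma.
\end{equation}
The function $w$ vanishes on $\Gamma_0$ and satisfies $|\nabla w|\le C\delta^{-\kappa}$. Since $\Omega$ is a Lipschitz domain, its Lipschitz constant on $\overline\Omega$ is also at most $C\delta^{-\kappa}$. For a large constant $C'$, the networks $w_i=\chi\,(u_{i,C'n}-g_*)$ satisfy
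\begin{equation}\label{eq:wi}
\|w_i-w\|_{W^{1,\infty}(K_i)}\le C\eta\delta.
\end{equation}

Add the segments of $\Gamma_0$ at the beginning of the list of sets $K_i$, and take $w_i=0$ for them. Let $\pi_i$ be the nearest point projection onto $K_i$. It is piecewise linear and has Lipschitz constant one. Define
\[
\xi_i(z)=\relu\left(1-\eta^{-1}|z-\pi_i(z)|_1\right),\qquad\psi_i=\xi_i\prod_{j<i}(1-\xi_j).
\]
Then $|\nabla\psi_i|\le C/\eta$, and $\sum_i\psi_i=1-\prod_i(1-\xi_i)=1$ on $\overline\Omega$. The network
\[
\widetilde u_n=g_*+\sum_i\psi_i\cdot(w_i\circ\pi_i)
\]
has $\cG$-cost, because $g_*$, $\chi$, $\pi_i$ and $\psi_i$ have bounded size. On $\Gamma_0$, every $\psi_i$ that belongs to a triangle vanishes. Thus $\widetilde u_n=g_0$ there.

To estimate the error, write
\[
\widetilde u_n-g_*-w=\sum_i\psi_i\cdot\big((w_i-w)\circ\pi_i\big)+\sum_i\psi_i\cdot(w\circ\pi_i-w).
\]
By \eqref{eq:wi}, the first sum has $W^{1,\infty}$ norm at most $C\delta$. The $i$-th term of the second sum vanishes on $K_i$ and outside the $\eta$-neighborhood of $K_i$. It is therefore nonzero only on a set of area at most $C\eta$. Its modulus is at most $C\eta\delta^{-\kappa}$, and its gradient is at most $C\delta^{-\kappa}$. So its $H^1$ and $L^\infty$ norms are at most $C\eta^{1/2}\delta^{-\kappa}=C\delta$. Together with \eqref{eq:cut}, this proves the lemma.
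\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The Lagrange function $g_0$ is a network by \cite{hexu}. By \eqref{eq:groger} and Theorem~\ref{thm:local}(a), Lemma~\ref{lem:glue} applies with $\cG=\cA$. It gives the error $C2^{-\gamma n}$ with size at most $C\sqrt n\log n$ and polylogarithmic depth. The choice $n=\lfloor cN^2/\log^2N\rfloor$, with $c$ small, proves the first statement.

For the second statement, use Theorem~\ref{thm:local}(b). The size is now at most $C\log^Cn$. We can therefore take $n=\lceil\exp(2N^\beta)\rceil$ for a small $\beta>0$ and all large $N$.
\end{proof}

\begin{remark}
For fixed $a$, $\cT$, $\Gamma_0$ and $k$, the data form a finite-dimensional space. Apply Theorem~\ref{thm:main} to a basis and run the resulting networks in parallel. The hidden layers are then independent of the data, and the output weights depend linearly on the data.
\end{remark}

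\begin{remark}
Let $\mathcal J$ be the Ritz energy of \eqref{eq:pde}. If $\widetilde u=g_0$ on $\Gamma_0$, then $\mathcal J(\widetilde u)-\mathcal J(u)=\frac12\int_\Omega a|\nabla(\widetilde u-u)|^2$. Hence a sufficiently accurate minimizer of $\mathcal J$ over the networks in $\Sigma^{1,2}(N)$ with these boundary values inherits the $H^1$ rates of Theorem~\ref{thm:main}.
\end{remark}

\section{An application to Green's functions and a comparison with finite elements}\label{sec:app}
In this section we apply the construction to the solution operator, where no assumption on the load is needed. We then show that finite elements and ReLU DNNs cannot attain the rates of Theorem~\ref{thm:main}.

\paragraph{The solution operator for arbitrary loads.}
\begin{theorem}\label{thm:green}
Let $G$ be the Dirichlet Green's function of $-\Delta$ on a simply connected polygon $\Omega$. There is $b>0$ such that, for every sufficiently large $N$, some $\widetilde G\in\Sigma^{1,2}(N)$ satisfies
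\[
\Big\|\int_\Omega\big(G-\widetilde G\big)(\cdot,y)f(y)\,dy\Big\|_{L^\infty(\Omega)}\le\exp\left(-bN^2/\log^2N\right)\|f\|_{L^2(\Omega)}
\]
for all $f\in L^2(\Omega)$. If $\Omega$ is rational, the exponential factor can be replaced by $\exp(-\exp(N^\beta))$ for some $\beta>0$.
\end{theorem}
\begin{proof}
Let $\varphi$ be a conformal map onto the unit disc. By the Schwarz--Christoffel formula, $\varphi\in W^{1,p}(\Omega)$ for some $p>2$, and $\varphi^{-1}$ is H\"older continuous. We have $4\pi G=\ln B-\ln A$, where
\[
A=\tfrac15|\varphi(x)-\varphi(y)|^2,\qquad B=\tfrac15|1-\varphi(x)\overline{\varphi(y)}|^2.
\]
These functions satisfy $c|x-y|^C\le A\le B\le4/5$.

Put $\delta=2^{-n}$ with $n$ large. By Theorem~\ref{thm:local}(c) and Lemma~\ref{lem:glue}, there are networks $\widetilde A$ and $\widetilde B$ of $\cG$-cost that are uniformly within $\delta^2$ of $A$ and $B$. Define
\[
4\pi\widetilde G=\Re\Lambda_n(\max\{\delta,\widetilde B\})-\Re\Lambda_n(\max\{\delta,\widetilde A\}).
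\]
Where $A\ge\delta$, we have $|G-\widetilde G|\le C\delta$. Elsewhere $|x-y|\le C\delta^c$ and $|G-\widetilde G|\le C(1+|\ln|x-y||)$. Thus $\|(G-\widetilde G)(x,\cdot)\|_{L^2}\le C\delta^c$ uniformly in $x$. Apply the Cauchy--Schwarz inequality, and choose $n$ as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\paragraph{Lower bounds at a singular point.}
We call $u$ \emph{singular} if, on some segment $\{v+r\bm e:0\le r\le r_0\}\subset\overline\Omega$,
\begin{equation}\label{eq:sing}
c_1r^\lambda\le|u(v+r\bm e)-u(v)|\le c_2r^\lambda,\qquad c_1>0,\quad0<\lambda<1.
\end{equation}
For $-\Delta u=1$ with zero boundary values on the L-shaped domain, this holds with $\lambda=2/3$. For the Motz problem, which is a conductor problem on a rectangle, it holds with $\lambda=1/2$.

\begin{theorem}\label{thm:lower}
Let $u$ be a singular solution as in Theorem~\ref{thm:main}, and let $\varepsilon=\|u-\widetilde u\|_{L^\infty(\Omega)}$. There is a constant $C$, depending only on $u$, with the following properties.
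\begin{enumerate}
\item[(a)] If $\widetilde u$ is a continuous finite element function on any triangulation, with any local degrees $k_T$ such that $\sum_T\dim\mathbb P_{k_T}\le N$, then $\varepsilon\ge e^{-CN}$.
\item[(b)] If $\widetilde u\in\Sigma^1(N)$, then $\varepsilon\ge e^{-CN}$.
\item[(c)] If $\widetilde u\in\Sigma^{1,2}(N)$, then $\varepsilon\ge\exp(-e^{CN})$.
\end{enumerate}
\end{theorem}
\begin{proof}
Restrict both functions to the segment and subtract $u(v)$. It suffices to prove the inequalities for every positive upper bound $\varepsilon$ on the error. Fix $K\ge2$ with $c_1K^\lambda\ge c_2+3$.

Suppose that $\widetilde u$ is a polynomial of degree at most $D$ on $[r_1,r_2]\subset[\varepsilon^{1/\lambda},r_0]$, and that $r_2\ge Kr_1$. By \eqref{eq:sing}, $|\widetilde u|\le(c_2+1)r_2^\lambda$ on this interval. Markov's inequality and \eqref{eq:sing} then give
\[
r_1^\lambda\le|\widetilde u(Kr_1)-\widetilde u(r_1)|\le CD^2r_2^{\lambda-1}r_1.
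\]
Hence $\ln(r_2/r_1)\le C\ln(D+2)$, and this also holds when $r_2<Kr_1$. If the pieces of $\widetilde u$ on the segment have degrees $D_i$, summation gives
\begin{equation}\label{eq:pieces}
\ln(1/\varepsilon)\le C\sum_i\ln(D_i+2).
\end{equation}
Each triangle meets the segment in an interval, so (a) follows.

For a network of size $N$, there are at most $2^N$ sets of active neurons. For each such set, the arguments of all neurons are polynomials in $r$ of degree at most $2^N$. Those that are not identically zero have at most $N4^N$ zeros in total. By induction over the layers, $\widetilde u$ is a polynomial of degree at most $2^N$ between consecutive zeros. Now (c) follows from \eqref{eq:pieces}.

For a ReLU network, the same count gives at most $N2^N+1$ affine pieces. By \eqref{eq:exp}, $u$ is analytic in $r$ for small $r>0$. By \eqref{eq:sing}, it is not affine there. So $|u''|\ge c$ on some interval. This interval has a subinterval of length $\ell\ge c/(N2^N+1)$ on which $\widetilde u$ is affine. Thus $\varepsilon\ge c\ell^2$, which proves (b).
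\end{proof}

\section{Concluding remarks}\label{sec:end}
The architecture that He and Xu used to reproduce finite elements converges faster than every finite element method, and faster than every ReLU network, on standard singular test problems. ReLU$^2$ evaluates local expansions with far fewer weights than terms, and ReLU locates the scale at a singular point by binary search.

These are approximation results in exact arithmetic. The constants depend on the domain and the data, the weights can be large, and we make no claim about training. The proof uses the complex structure of the plane and does not extend to three-dimensional polyhedra.

Several questions remain. We do not know whether the exponent $2$ in \eqref{eq:rate1} is optimal, since our only lower bound is Theorem~\ref{thm:lower}(c). Lemma~\ref{lem:taylor} is the one step whose cost is not polylogarithmic, so a faster evaluation of D-finite series would improve the rate directly. The best value of $\beta$ in \eqref{eq:rate2} is also unknown. Finally, it would be interesting to decide whether super-exponential convergence holds for interface problems on arbitrary meshes, or for the Helmholtz and Stokes equations.

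\end{document}
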